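# How Good Is Site-Wise Gaussian Bounding? Sharp Guarantees and Matching Hardness for Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard approach to inference in sparse linear models replaces every non-Gaussian site by a Gaussian function lying below it. For log-concave super-Gaussian sites, the best bound of this form is found by convex optimization. One could instead ask for the best Gaussian function below the whole posterior. We determine how much is lost by treating the sites one at a time, and how much of this loss an efficient algorithm can recover.

For zero data, the worst-case loss in the bound on the log partition function is exactly $\frac12\log\frac\pi2$ per variable. For data with signal-to-noise ratio up to $R$, it is $\frac12\log\log\sqrt R+o(1)$, whatever the number of sites and the coupling matrices. Unless P = NP, no polynomial time method for constructing Gaussian lower bounds improves on the first guarantee by any constant, or on the second by more than half a bit per variable as $R\to\infty$. As a by-product, the known factor $(\pi/2)^{n/2}$ for the smallest ellipsoid around a zonotope in $\mathbb R^n$ is optimal in the same sense.

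## 1 Introduction

Sparsity priors make the linear model a useful description of images and other structured signals, but the resulting posterior has no closed form. A popular remedy is to bound each non-Gaussian factor, or *site*, from below by a function of Gaussian shape (Jaakkola, 1997; Girolami, 2001; Palmer et al., 2006). The product of these bounds can be integrated. This gives a lower bound on the marginal likelihood, along with a Gaussian approximation to the posterior. Seeger and Nickisch (2008) proved that tuning the bounds is a convex problem if the sites are log-concave and super-Gaussian, and they gave algorithms that solve it for entire images.

Two approximations are made here at once: the lower bound is Gaussian, and it is assembled site by site. Seeger and Nickisch (2008, Sect. 5.1) also allow sites with several arguments, provided that multivariate bounds are available. In the extreme, the whole prior is a single site, and we look for the best Gaussian function below it. How much better is this *joint* bound? Can any part of the improvement be had at polynomial cost? To our knowledge, these questions have not been raised for sparse linear models.

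We show that the loss from site-wise bounding is small. It is at most $0.226$ nats per variable for zero data, and it grows like an iterated logarithm of the size of the data. We also show that in the worst case it is essentially unavoidable: there are models with a much better Gaussian bound, but they cannot be recognized in polynomial time unless P = NP.

The closest earlier results come from convex geometry and complexity theory. The joint bound is a functional version of the John ellipsoid (Ivanov and Naszódi, 2022). For Laplace sites without a likelihood, it amounts to the smallest ellipsoid around a zonotope. In this special case, our first upper bound is known (Ben-Tal and Nemirovski, 2001, Ch. 4). It follows from the $\pi/2$ theorem of Nesterov (1998), a form of Grothendieck's little inequality.

Briët et al. (2017), building on Guruswami et al. (2016), proved that the constant in Nesterov's theorem is NP-hard to improve. In our terms, it is hard to *check a given* bound. This does not show that it is hard to *find a good* one. A bound is invalid as soon as it fails in one direction, and a repair in one of $n$ directions need not change its value per variable. We therefore construct hard instances whose obstructions are spread evenly over all directions. We believe that this construction, its consequences, and all results for nonzero data are new.

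Section 2 defines the two bounds, and Section 3 determines the worst-case loss. The hardness results are in Section 4, and their consequences in Section 5. We end with a discussion of their scope. Longer proofs are collected in Appendix A.

## 2 Sparse Linear Models. Gaussian Lower Bounds

In this section, we fix the model and develop two tools for comparing Gaussian bounds. Logarithms are natural, and $|M|$ is the determinant of a matrix $M$. A random vector is *isotropic* if it has mean zero and identity covariance.

The unknown $u\in\mathbb R^n$ is observed through $y\sim N(Xu,\sigma^2I)$. Its prior is proportional to $\prod_{i=1}^q e^{-V_i(b_i^Tu)}$, where $b_i\ne0$ are the rows of a matrix $B$. The posterior is proportional to $e^{-U}$, where

$$U(u)=\frac{\|y-Xu\|^2}{2\sigma^2}+\sum_{i=1}^qV_i(b_i^Tu).\tag{1}$$

We assume throughout that $e^{-U}$ is integrable, that each $V_i$ is even and convex with $V_i(0)=0$, and that $x\mapsto V_i(\sqrt x)$ is concave. These are the even, log-concave, super-Gaussian sites. The main example is the Laplace site $V_i(s)=\tau_i|s|$.

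We say that the model has *amplitude at most $R$* if $\min U\le Rn/2$. Evaluating $U$ at zero shows that this holds whenever the signal-to-noise ratio $\|y\|^2/(n\sigma^2)$ is at most $R$.

### 2.1 Site-Wise and Joint Bounds

A *majorant* is a quadratic polynomial $G\ge U$, so that $e^{-G}$ is a Gaussian function below $e^{-U}$. Its value is $L(G)=\log\int e^{-G}$. It is *site-wise* if it arises from (1) by replacing each $V_i$ with a quadratic polynomial $p_i\ge V_i$.

Let $L_{\rm joint}$ be the supremum of $L(G)$ over all majorants, and $L_{\rm site}$ the supremum over the site-wise ones. We study the loss per variable,

$$\Delta=(L_{\rm joint}-L_{\rm site})/n\ \ge 0.$$

Every majorant has the form $G(u)=G(h)+\frac12(u-h)^T\Sigma^{-1}(u-h)$ with $\Sigma\succ0$. Let $\mathrm H(\Sigma)=\frac12\log|2\pi e\Sigma|$. For *any* random vector $\tilde u$ with $\mathrm E[(\tilde u-h)^T\Sigma^{-1}(\tilde u-h)]=n$, we have

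$$L(G)=\mathrm H(\Sigma)-\mathrm E\,G(\tilde u)\le \mathrm H(\Sigma)-\mathrm E\,U(\tilde u).\tag{2}$$

**Lemma 1** *We have $L_{\rm site}=\sup_{h,\Sigma\succ0}\Phi(h,\Sigma)$, where*

$$\Phi(h,\Sigma)=\mathrm H(\Sigma)-\frac{\|y-Xh\|^2+\operatorname{tr}X\Sigma X^T}{2\sigma^2}-\sum_iV_i\Big(\sqrt{(b_i^Th)^2+b_i^T\Sigma b_i}\Big).\tag{3}$$

*The value of $L_{\rm site}$ does not change if all $p_i$ are required to be even.*

To prove this, denote the square root in (3) by $e_i$. Our assumptions make $V_i$ differentiable on $(0,\infty)$, and concavity in $s^2$ gives

$$V_i(s)\le V_i(e_i)+\tfrac12\kappa_i(s^2-e_i^2),\qquad \kappa_i=V_i'(e_i)/e_i.\tag{4}$$

For the majorant $G$ built from these even polynomials, Jensen's inequality gives $L(G)\ge \mathrm H(\Sigma)-\mathrm E_{N(h,\Sigma)}G=\Phi(h,\Sigma)$.

Conversely, $\mathrm E\,p_i(s)$ depends on two moments of $s$ only. As in Scarf (1958), they can be matched by a law on the two points $\pm(\mathrm Es^2)^{1/2}$. Hence

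$$\mathrm E\,p_i(s)\ge V_i\big((\mathrm Es^2)^{1/2}\big).\tag{5}$$

By the equality in (2), every site-wise $G$ therefore satisfies $L(G)\le\Phi(h,\Sigma)$ at its own $h,\Sigma$. This proves the lemma.

Even polynomials $p_i$ correspond to the centred Gaussian site bounds of Seeger and Nickisch (2008). Thus $L_{\rm site}$ is the optimum of their convex relaxation, up to a normalization that cancels in $\Delta$.

### 2.2 Test Variables

For Laplace sites, the two bounds are limited by the same kind of certificate. The joint bound needs bounded test variables, while bounded second moments suffice for the site-wise bound.

**Lemma 2** *Let $V_i(s)=\tau_i|s|$, and let $x\in\mathbb R^n$ be isotropic. Suppose that functions $\psi_i$ of $x$ satisfy $\sum_i\tau_i\psi_ib_i=c+Mx$, for a fixed vector $c$ and a fixed symmetric matrix $M$. Let $G$ be a majorant with parameters $h$ and $\Sigma=SS^T$, $|S|>0$. Assume either that all $|\psi_i|\le1$, or that $G$ is site-wise and all $\mathrm E\psi_i^2\le1$. Then*

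$$L(G)\le\frac n2\log(2\pi e)+\log|S|-\operatorname{tr}MS-c^Th-\frac{\|y-Xh\|^2+\operatorname{tr}X\Sigma X^T}{2\sigma^2}.$$

To see this, use (2) with $\tilde u=h+Sx$. Site $i$ contributes at least $\tau_i\mathrm E[\psi_ib_i^T\tilde u]$ to the expectation. This is immediate in the first case, and follows from (5) and Cauchy–Schwarz in the second. The contributions add up to $c^Th+\operatorname{tr}MS$, as required.

We will combine the lemma with the elementary inequality

$$\log|S|-\operatorname{tr}MS\le-\log|M|-d\qquad(M,S\succ0\text{ of size }d\times d).\tag{6}$$

## 3 The Loss of Site-Wise Bounding

In this section, we give three upper bounds on $\Delta$, followed by a family of models which shows how sharp they are.

### 3.1 Upper Bounds

**Theorem 1** *For every model of Section 2, the following hold.*

1. *If $y=0$, then $\Delta\le\frac12\log\frac\pi2$.*
2. *If the amplitude is at most $R$, then $\Delta\le\frac12\log\log\big(10\sqrt{R+1}/\epsilon\big)+\epsilon$ for all $\epsilon\in(0,1]$.*
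3. *For all data, $\Delta\le\frac12\log\big((q+\operatorname{rk}X)/n\big)$.*

In each case, we start from an arbitrary majorant $G$ with parameters $h,\Sigma$, choose $\tilde u$ in (2), and compare the result with (3) at a shrunken covariance. Let $\mu_i=b_i^Th$ and $z_i=b_i^T\Sigma b_i$. The letter $g$ denotes a standard normal variable or vector.

For part 1, take $\tilde u\sim N(h,\Sigma)$. Then $\mathrm E|b_i^T\tilde u|\ge\sqrt{2z_i/\pi}$, so $\mathrm EV_i(b_i^T\tilde u)\ge V_i(\sqrt{2z_i/\pi})$ by convexity. Also, $\mathrm E\|X\tilde u\|^2\ge\operatorname{tr}X\Sigma X^T$. Hence $L(G)\le\Phi(0,2\Sigma/\pi)+\frac n2\log\frac\pi2$.

For part 3, let $\rho=(q+\operatorname{rk}X)/n$. Choose independent centred variables $\xi_i$ such that $\mu_i+\xi_i=\pm(\mu_i^2+z_i/\rho)^{1/2}$. Their variances are $z_i/\rho$. With $P$ the orthogonal projector onto the row space of $X\Sigma^{1/2}$, and $g$ independent of the $\xi_i$, put

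$$\tilde u=h+\sum_i\xi_i\,\Sigma b_i/z_i+\rho^{-1/2}\Sigma^{1/2}Pg.$$

Then $\mathrm E[(\tilde u-h)^T\Sigma^{-1}(\tilde u-h)]=(q+\operatorname{rk}X)/\rho=n$, so (2) applies. The variable $b_i^T\tilde u$ equals $\mu_i+\xi_i$ plus independent centred noise. Therefore $\mathrm EV_i(b_i^T\tilde u)\ge V_i((\mu_i^2+z_i/\rho)^{1/2})$. Moreover, $\mathrm E\|y-X\tilde u\|^2\ge\|y-Xh\|^2+\operatorname{tr}X\Sigma X^T/\rho$. It follows that $L(G)\le\Phi(h,\Sigma/\rho)+\frac n2\log\rho$.

Part 2 is proved in Appendix A.1. It rests on the identity

$$\sqrt{\mu^2+\omega^2}=\mathrm E|\mu+\omega\zeta g|,\qquad \zeta^{-2}\sim\chi^2_2\text{ independent of }g.\tag{7}$$

This link between Scarf's bound and Student's t law with two degrees of freedom is known in inventory theory (Das et al., 2021). Here it says that the site-wise bound charges Laplace sites as if $u$ had a multivariate Student's t distribution. The variance of this distribution diverges logarithmically, and the entropy in (3) supplies the second logarithm.

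The bounds are modest in size. At $R=10^6$, part 2 with $\epsilon=0.05$ gives $\Delta<1.31$. For $B=I$ and $m$ measurements, part 3 limits the total loss $n\Delta$ to $m/2$.

### 3.2 A Family of Examples

Let $(f,r)\in\mathbb R^d\times[1,\infty)$ be a random pair on a finite probability space. Assume that, given $r$, the vector $f$ has a symmetric law, with $d\,\mathrm E[ff^T\mid r]=I$ and $\|f\|\le r$. For $(u,v)\in\mathbb R^d\times\mathbb R$, define

$$U(u,v)=\frac\lambda2(v-2)^2+d\,\mathrm E\Big[r\,\big|f^Tu-rv/2\big|\Big],\qquad\lambda=\frac d2\,\mathrm Er^2.\tag{8}$$

This is a sparse linear model with $n=d+1$ variables and one Laplace site per outcome. It has a single measurement $y=2$ of $v$, with $\sigma^2=1/\lambda$. Let

$$L_0=\frac d2\log\pi+\frac12\log\frac\pi\lambda-\frac32\lambda,\qquad\beta=\mathrm E\big[\|f\|^4/r^2\big].$$

**Lemma 3** *The model (8) has the following properties.*

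1. *$L_0\le L_{\rm site}\le L_0+1+2\beta d$.*
2. *If $d\,\mathrm E[r(|f^Tu|-r/2)_+]\le a\|u\|^2+a'$ for all $u$, then*
$$L_{\rm joint}\ge L_0-\tfrac d2\log a-a'-1-\tfrac12\log(2\lambda).$$
3. *Let $x\in\mathbb R^d$ be isotropic and independent of the outcome, and let $\psi\in[-1,1]$ depend on both. Suppose that*
$$d\,\mathrm E[r\psi f\mid x]=Mx,\qquad -\tfrac d2\,\mathrm E[r^2\psi\mid x]=\lambda-\eta,$$
*for fixed $M\succ0$ and $\eta\in[0,d/2]$. Then*
$$L_{\rm joint}\le L_0+\tfrac n2\log2-\log|M|+\tfrac d4\mathrm Er^{-2}.$$

Appendix A.2 contains the proof. For $R\ge16$, consider the following law of $r$:

$$\Pr(r=j)=\frac1{jK},\quad j=1,\dots,J,\qquad J=\lfloor\sqrt R\rfloor,\qquad K=\sum_{j=1}^J\frac1j\ge\log\sqrt R.\tag{9}$$

Then $y^2/\sigma^2=dJ(J+1)/K\le Rn$ and $\mathrm Er^{-2}\le2/K$. Comparison with an integral gives

$$\sum_{j\ge1}(|s|-j/2)_+\le s^2.\tag{10}$$

Let $f$ be a uniformly chosen signed coordinate vector, independent of $r$. By (10), part 2 of the lemma applies with $a=1/K$ and $a'=0$. Since $\beta\le2/K$, we obtain $\liminf_{d\to\infty}\Delta\ge\frac12\log K-4/K$. Combining this with Theorem 1 for $\epsilon=1/\log R$ determines the worst case.

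**Corollary 1** *As $R\to\infty$, the supremum of $\Delta$ over models of amplitude at most $R$ is $\frac12\log\log\sqrt R+o(1)$. The same holds for Laplace models with signal-to-noise ratio at most $R$.*

In this example, each $u_j$ is fitted to equally spaced values under absolute loss. The kinks add up to something close to a parabola. Bounded separately, a kink at distance $j$ costs curvature proportional to $1/j$, and these costs form the harmonic sum $K$.

The same $f$ shows that part 3 of Theorem 1 is tight up to an additive constant. If $r$ is uniform on $\{2,4,\dots,2^k\}$, then $q=2kd$, $\beta\le1/k$, and we may take $a=4/k$, $a'=0$. Hence $\liminf_{d\to\infty}\Delta\ge\frac12\log(k/4)-2/k$. The sharpness of part 1 is shown in Section 4.2.

## 4 Hardness of Improving the Bound

In this section, we show that models with a large loss cannot be told apart efficiently from models with a small one. All sites are of Laplace type, and $X,B,y,\sigma^2,\tau_i$ are rational.

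**Theorem 2** *Fix $\epsilon\in(0,1/10)$.*

1. *For models with $X=0$ and $y=0$, it is NP-hard to distinguish*
$$\Delta\le\epsilon\qquad\text{from}\qquad\Delta\ge\tfrac12\log\tfrac\pi2-\epsilon.$$
2. *Fix any $R\ge R_0(\epsilon)$. For models with one measurement and signal-to-noise ratio at most $R$, it is NP-hard to distinguish*
$$\Delta\le\tfrac12\log2+\epsilon\qquad\text{from}\qquad\Delta\ge\tfrac12\log\log\sqrt R-\epsilon.$$

### 4.1 A Hard Problem with Isotropic Solutions

Both parts follow from one statement about random matrices, where a random matrix is given as an explicit list of rational values and probabilities.

**Theorem 3** *Fix $\delta\in(0,1)$. Consider random matrices $T$ with $d\ge1/\delta$ columns and a random number $\ell\le\ell_0(\delta)$ of rows, such that*

$$TT^T=I/\ell,\qquad d\,\mathrm E[T^TT]=I,\qquad \mathrm E\,\ell^{-1}\le\delta.$$

*It is NP-hard to distinguish the following two cases.*

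- ***Sparse case.** There are an event $\mathcal G$ determined by $T$, and an isotropic $x\in\{\pm1\}^d$ independent of $T$, such that $Tx$ is a signed coordinate vector on $\mathcal G$. The matrix $D=d\,\mathrm E[1_{\mathcal G}T^TT]$ satisfies $\log|D|\ge-\delta d$.*
- ***Flat case.** For all $u\in\mathbb R^d$, we have $\mathrm E\|Tu\|_\infty^2\le\delta\|u\|^2/d$.*

The proof is in Appendix A.3. The essential feature is that the sparse case provides an isotropic family of solutions $x$, rather than a single one.

To pass from $T$ to sites, we follow Guruswami et al. (2016) and Briët et al. (2017) in using sums of independent variables. Such sums look Gaussian unless one coefficient dominates. Given $r\ge1$ and $T$, let $\xi\in\mathbb R^\ell$ have independent entries, equal to $r$ and $-r$ with probability $1/(2r^2)$ each, and zero otherwise. Put $f=T^T\xi$, with $r$ independent of $T$. Given $r$, this vector is symmetric, $d\,\mathrm E[ff^T\mid r]=I$, and $\|f\|^2=\|\xi\|^2/\ell\le r^2$.

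We use the mean central limit theorem in the form of Goldstein (2010). If $Y_j$ are independent and centred with total variance $s^2>0$, and $\varphi$ is 1-Lipschitz, then

$$\Big|\mathrm E\varphi\Big(\sum_jY_j\Big)-\mathrm E\varphi(sg)\Big|\le s^{-2}\sum_j\mathrm E|Y_j|^3.$$

Since $\mathrm E\xi_j^2=1$ and $\mathrm E|\xi_j|^3=r$, this gives, for every $w\in\mathbb R^\ell$,

$$\mathrm E\varphi(\xi^Tw)\le \mathrm E\varphi(\|w\|g)+r\|w\|_\infty.\tag{11}$$

As $\ell$ is bounded, the models below have polynomially many sites.

### 4.2 Models without Data

Take $r=1$, $n=d$, and $U(u)=d\,\mathrm E|f^Tu|$. In this subsection, $L_0=\frac d2\log(2\pi/e)$.

The inequality $|s|\le(s^2+1)/2$ gives the site-wise majorant $(\|u\|^2+d)/2$, whose value is $L_0$. In the other direction, let $x$ consist of independent random signs, and put $\psi=f^Tx$. For each site, $\mathrm E_x\psi^2=\|f\|^2=1$, and $d\,\mathrm E[\psi f\mid x]=x$. Lemma 2 with $S=\Sigma^{1/2}$ and (6) now give $L_{\rm site}\le L_0$. Thus $L_{\rm site}=L_0$ in both cases.

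In the sparse case, use the given $x$ and $\psi=1_{\mathcal G}f^Tx\in\{0,\pm1\}$. Then $d\,\mathrm E[\psi f\mid x]=Dx$, and the same argument yields

$$L_{\rm joint}\le L_0-\log|D|\le L_0+\delta d.$$

In the flat case, let $\alpha=\sqrt{2/\pi}+\sqrt\delta$. By (11) and Cauchy–Schwarz,

$$U(u)\le d\Big(\sqrt{2/\pi}\;\mathrm E\|Tu\|+\mathrm E\|Tu\|_\infty\Big)\le\alpha\sqrt d\,\|u\|\le\tfrac12\big(\alpha^2\|u\|^2+d\big).$$

The right-hand side is a majorant of value $L_0-d\log\alpha$. Taking $\delta$ small proves part 1 of Theorem 2.

Flat instances exist for every $\delta$ (see Appendix A.3). Therefore the constant in part 1 of Theorem 1 is sharp, without any complexity assumption.

### 4.3 Models with Data

Now draw $r$ from (9), and consider the model (8) with its value $L_0$. Choose $R_0(\epsilon)$ so that $K\ge8/\epsilon$.

In the sparse case, let $w=1_{\mathcal G}f^Tx\in\{0,\pm r\}$, and

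$$\psi=w/r-1+w^2/r^2\in\{\pm1\}.$$

The symmetry $\xi\mapsto-\xi$ gives

$$d\,\mathrm E[r\psi f\mid x]=Dx,\qquad-\tfrac d2\mathrm E[r^2\psi\mid x]=\lambda-\tfrac d2\Pr(\mathcal G).$$

By parts 1 and 3 of Lemma 3,

$$\Delta\le(L_{\rm joint}-L_0)/n\le\tfrac12\log2+\delta+1/(2K).$$

In the flat case, apply (11) to $\varphi(s)=(|s|-r/2)_+$ for each value of $r$, and add the results using (10). With $\delta'=J^2\sqrt\delta/2$,

$$d\,\mathrm E\big[r(|f^Tu|-r/2)_+\big]\le\frac dK\,\mathrm E\big[\|Tu\|^2+J^2\|Tu\|_\infty\big]\le\frac{\|u\|^2+J^2\sqrt{\delta d}\,\|u\|}K\le\frac{1+\delta'}K\|u\|^2+\delta'd.$$

Moreover, $\mathrm E[\|f\|^4\mid T,r]\le1+r^2/\ell$, so that $\beta\le2/K+\delta$. Parts 1 and 2 of Lemma 3 give

$$n\Delta\ge\frac d2\log\frac K{1+\delta'}-\Big(\delta'+\frac4K+2\delta\Big)d-2-\frac12\log(2\lambda).$$

Here $K\ge\log\sqrt R$, $4/K\le\epsilon/2$, $2\lambda\le dJ^2$, and $n-1=d\ge1/\delta$. If $\delta$ is small enough in terms of $R$ and $\epsilon$, both cases meet the thresholds of part 2. This completes the proof of Theorem 2.

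## 5 Consequences

In this section, we translate Theorem 2 into statements about algorithms and about ellipsoids.

### 5.1 Algorithms for Gaussian Lower Bounds

**Corollary 2** *Assume P $\ne$ NP. Suppose that a polynomial time algorithm returns, for each model in some class, a majorant $G$ with $L(G)\ge L_{\rm joint}-cn$.*

1. *If the class contains all Laplace models with $y=0$, then $c\ge\frac12\log\frac\pi2$.*
2. *If it contains all Laplace models with signal-to-noise ratio at most $R$, then $c\ge\frac12\log\log\sqrt R-\frac12\log2-o(1)$ as $R\to\infty$.*

Indeed, let $\Delta_1<\Delta_2$ be the thresholds in either part of Theorem 2. The proofs show that $L_{\rm joint}\le L_0+n\Delta_1$ in the sparse case, and $L_{\rm joint}\ge L_0+n\Delta_2$ in the flat case, for an explicit $L_0$. If $c<\Delta_2-\Delta_1$, evaluating $L(G)$ would distinguish the two.

The corollary covers every polynomial time scheme that merges sites into blocks, overlapping or not. It also covers semidefinite relaxations of any fixed order.

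### 5.2 Ellipsoids around Zonotopes

**Corollary 3** *Fix $1\le\alpha<\pi/2$. Given $B$ of rank $n$, let $v$ be the least volume of an ellipsoid containing the zonotope $Z=B^T[-1,1]^q$. It is NP-hard to compute a number in $[v,\alpha^{n/2}v]$.*

For the proof, absorb the $\tau_i$ into $B$, so that $U(u)=\max_{w\in Z}w^Tu$. A quadratic with parameters $h,\Sigma$ and minimum $c$ is a majorant exactly if $w^Th+\frac12w^T\Sigma w\le c$ on $Z$. Since $Z=-Z$, we may take $h=0$.

Writing $\Sigma=2cW$, the condition says that $Z\subset\{w:w^TWw\le1\}$, and the best choice of $c$ is $n/2$. The smallest ellipsoid around a symmetric body is centred. Hence $L_{\rm joint}+\log v$ depends on $n$ only, and the claim follows from Section 4.2.

## 6 Discussion

Site-wise bounding is usually adopted because it is convenient. Our results show that, among methods which construct a Gaussian function below the posterior, it also has essentially the best worst-case guarantee available in polynomial time. Without data, the match is exact. With data, our reduction leaves half a bit per variable, and we do not know whether an efficient algorithm can gain it. The hardness results concern the worst case at fixed $R$, so merging sites may still pay off for particular filter banks.

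The restriction to *pointwise* bounds matters. Our results do not limit sampling methods, nor the Gaussian Kullback–Leibler bound

$$L_{\rm KL}=\sup_{h,\Sigma}\ \mathrm H(\Sigma)-\mathrm E_{N(h,\Sigma)}U.$$

For log-concave sites, this bound is found by concave maximization and is at least $L_{\rm site}$ (Challis and Barber, 2013). By (2), in fact, $L_{\rm site}\le L_{\rm joint}\le L_{\rm KL}$. For Laplace sites with $X=0$, rescaling $\Sigma$ in (3) shows that $L_{\rm KL}=L_{\rm site}+\frac n2\log\frac\pi2$. The best pointwise bound thus lies between two tractable quantities, and by Theorem 2 it is NP-hard to decide which of them it is close to.

## A Further Details

This appendix contains the three proofs postponed above.

### A.1 Proof of Theorem 1, Part 2

Let $u_0$ minimize $U$, and let $G$ be a majorant. For $t\in(0,1]$, convexity of $U$ shows that

$$G_t(u)=(1-t)U(u_0)+t\,G\big(u_0+(u-u_0)/t\big)$$

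is a majorant too. With $E=G(h)-U(u_0)$, its minimum is $U(u_0)+tE$, and $L(G_t)=L(G)+(1-t)E+\frac n2\log t$. If $E>n/2$, the choice $t=n/(2E)$ improves on $G$. We may therefore assume that

$$G(h)\le\min U+n/2\le n(R+1)/2.\tag{12}$$

Next, we verify (7), where we may take $\omega=1$. The variable $\zeta g$ has density $\frac12(1+s^2)^{-3/2}$. Both sides of (7) are therefore even in $\mu$, equal one at $\mu=0$, and have second derivative $(1+\mu^2)^{-3/2}$. In particular, $\mathrm E\zeta=\sqrt{\pi/2}$.

Put $A=4\sqrt{R+1}/\epsilon\ge4$, $\zeta_A=\min(\zeta,A)$, and $\rho=\mathrm E\zeta_A^2$. Since $\Pr(\zeta>t)=1-e^{-1/(2t^2)}\le\min\{1,1/(2t^2)\}$, we have

$$\mathrm E(\zeta-\zeta_A)\le\frac1{2A},\qquad 1\le\rho\le\frac12+\log(\sqrt2A)\le\log\frac{10\sqrt{R+1}}\epsilon.$$

The lower bound on $\rho$ uses $\mathrm E\zeta_A\ge\sqrt{\pi/2}-1/8>1$.

Let $\tilde u=h+\zeta_A\rho^{-1/2}\Sigma^{1/2}g$, which has mean $h$ and covariance $\Sigma$. Write $\omega_i^2=z_i/\rho$ and $e_i^2=\mu_i^2+\omega_i^2$. By (7), $\mathrm E|b_i^T\tilde u|\ge e_i-\omega_i/(2A)$. With $\kappa_i=V_i'(e_i)/e_i\ge0$, convexity gives

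$$\mathrm EV_i(b_i^T\tilde u)\ge V_i(e_i)-\kappa_ie_i\omega_i/(2A).$$

Define $F_0=\sum_iV_i(\mu_i)$ and $F=\sum_iV_i(e_i)-F_0$. Evaluating (4) at $s=\mu_i$ and at $s=0$ shows that $\sum_i\kappa_i\omega_i^2\le2F$ and $\sum_i\kappa_ie_i^2\le2(F_0+F)$. By Cauchy–Schwarz,

$$\sum_i\mathrm EV_i(b_i^T\tilde u)\ge F_0+F-\mathcal E,\qquad\mathcal E=\sqrt{F(F_0+F)}\,/A.\tag{13}$$

It remains to bound $\mathcal E$. By (12), $F_0\le U(h)\le G(h)\le n(R+1)/2$. By (13), convexity of the likelihood term, and (12),

$$F-\mathcal E\le \mathrm EU(\tilde u)-U(h)\le G(h)+n/2-U(h)\le n.$$

On the other hand,

$$\mathcal E\le F/A+\sqrt{FF_0}/A\le F/2+F_0/A^2\le F/2+n/32.$$

Thus $F\le3n$, and so $\mathcal E\le n\sqrt{3(R+7)/2}\,/A\le\epsilon n$. Inserting (13) into (2), and using $\rho\ge1$ for the likelihood term, we conclude that

$$L(G)\le\Phi(h,\Sigma/\rho)+\frac n2\log\rho+\epsilon n.$$

Lemma 1 and the bound on $\rho$ finish the proof.

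### A.2 Proof of Lemma 3

Applying $r|s|\le s^2+r^2/4$ to every site gives the site-wise majorant $\|u\|^2+\lambda(v-1)^2+\frac32\lambda$. Its value is $L_0$, which proves the lower bound in part 1.

For part 2, the symmetry of $f$ lets us replace $|f^Tu-rv/2|$ in (8) by $\max(|f^Tu|,r|v|/2)$. We have

$$r\max(|s|,r|v|/2)\le r(|s|-r/2)_++\tfrac12r^2\max(|v|,1),$$

$$\lambda\max(|v|,1)\le\lambda v+2\lambda|v-1|\le\lambda v+\lambda^2(v-1)^2+1.$$

Since $\frac\lambda2(v-2)^2+\lambda v=\frac\lambda2(v-1)^2+\frac32\lambda$ and $\lambda\ge1/2$, it follows that

$$U(u,v)\le a\|u\|^2+a'+2\lambda^2(v-1)^2+\tfrac32\lambda+1.$$

The value of this majorant is the bound claimed in part 2.

For part 3, append an independent random sign to $x$. Apply Lemma 2 with the matrix $\operatorname{diag}(M,0)$ and with $c=(0,\lambda-\eta)$. Choose $S$ block lower triangular, with diagonal blocks $S_u\succ0$ and $S_v>0$. Then $X\Sigma X^T\ge S_v^2$, and the terms separate. Those in $S_u$ are bounded by (6). For $S_v$ and the last coordinate $h_v$ of $h$,

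$$\log S_v-\frac\lambda2S_v^2\le-\frac12\log(e\lambda),\qquad\frac\lambda2(h_v-2)^2+(\lambda-\eta)h_v\ge\frac32\lambda-\eta-\frac{\eta^2}{2\lambda}.$$

Now $\eta\le d/2$ and $\eta^2/(2\lambda)\le d/(4\mathrm Er^2)\le\frac d4\mathrm Er^{-2}$. Adding up gives

$$L(G)\le L_0+\tfrac n2\log2-\log|M|+\tfrac d4\mathrm Er^{-2},\tag{14}$$

which is part 3.

For site-wise $G$, Lemma 2 yields (14) under the weaker condition that $\mathrm E_x\psi^2\le1$ for every outcome. To use this, let $x$ consist of independent random signs, and put

$$\theta=\frac{2r^2}{2r^2+\|f\|^2}\in[\tfrac23,1],\qquad\psi=\sqrt2\,\theta\,f^Tx/r+1-2\theta.$$

From $\theta\|f\|^2=2r^2(1-\theta)$, we get $\mathrm E_x\psi^2=4\theta(1-\theta)+(1-2\theta)^2=1$. By the symmetry of $f$, the two identities of part 3 hold with

$$M=\sqrt2\,W,\qquad W=d\,\mathrm E[\theta ff^T],\qquad\eta=\tfrac d2\mathrm E[\theta\|f\|^2]\le d/2.$$

The eigenvalues of $W$ lie in $[\frac23,1]$, so

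$$-\log|W|\le2\operatorname{tr}(I-W)=2d\,\mathrm E[(1-\theta)\|f\|^2]\le\beta d.$$

Finally, $\mathrm E[\|f\|^2\mid r]=1$ implies $\mathrm Er^{-2}\le\beta$. Thus (14) gives $L_{\rm site}\le L_0+\frac12\log2+\frac54\beta d$, which completes part 1.

### A.3 Proof of Theorem 3

A *parity equation* prescribes the product of some distinct variables with values in $\{\pm1\}$. We start from the theorem of Håstad (2001) on such equations, in the bounded occurrence form given by the expander replacement of Papadimitriou and Yannakakis (1991):

> There are constants $\nu_0\in(0,\frac12]$ and $C_0\ge2$ such that the following holds for every $\epsilon_0>0$. For systems of parity equations in two or three variables each, with every variable in at most $C_0$ equations, it is NP-hard to distinguish whether (i) some assignment violates at most a fraction $\epsilon_0$ of the equations, or (ii) every assignment violates at least a fraction $\nu_0$.

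We map systems of type (i) to the sparse case, and systems of type (ii) to the flat case. In particular, the system $x_1x_2=1$, $x_1x_2=-1$ gives a flat instance. Variables that occur in no equation are discarded.

**Making the solutions isotropic.** We hide the assignment by secret sharing, a device familiar from zero-knowledge proofs. Replace each variable $x_a$ by four shares $x_{a,1},\dots,x_{a,4}$, whose product stands for $x_a$. For an equation $x_{a_1}\cdots x_{a_l}=c$, where $l\in\{2,3\}$, abbreviate

$$\chi_j=x_{a_j,1}x_{a_j,2},\qquad\chi_{l+j}=x_{a_j,3}x_{a_j,4}\qquad(j=1,\dots,l).$$

Introduce new variables $w_1,\dots,w_{2l}$ for this equation, and replace it by

$$w_jw_{j+1}\chi_j=1\quad(j<2l),\qquad w_{2l}w_1\chi_{2l}=c.\tag{15}$$

Let $N$ be the number of variables in the new system. Each equation has four distinct variables, and each variable occurs between one and $C_0$ times. The equations (15) multiply to the original one. In case (ii), every assignment therefore violates at least a fraction $\nu_0/6$ of the new equations.

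In case (i), fix a good assignment. Draw the shares of each variable uniformly, subject to their product. In each block (15), draw $w_1$ as an independent sign, and solve the first $2l-1$ equations for the other $w_j$. This gives a random vector $\bar x\in\{\pm1\}^N$. The set of equations it violates does not depend on the random choices, and makes up a fraction at most $\epsilon_0$.

The vector $\bar x$ is isotropic. Every entry is centred, and so is the product of two distinct shares. The product of $w_j$ with a share, or with a variable $w$ of another block, is centred because of $w_1$. Finally, within one block, $w_iw_j=\chi_i\cdots\chi_{j-1}$ for $i<j$. Count how many of these factors belong to each of $x_{a_1},\dots,x_{a_l}$. The counts differ by at most one, and they are neither all zero nor all two. So some variable contributes exactly one factor, which is a uniform sign independent of the others.

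**Tests.** A *test* is a set $e$ of variables, together with an orthogonal basis of $\mathbb R^e$ consisting of sign vectors. We draw a random test as follows.

- With total probability $1/2$, it is a uniform pair of distinct variables, with basis $(1,1),(1,-1)$.
- Each equation is drawn with probability $2/(C_0N)$. Its basis consists of its four solutions with first entry $1$. Any two of these differ in exactly two places, so they are orthogonal.
- The remaining probability goes to singletons, with basis $(1)$. It is distributed so that a uniform element of the random test is uniform on all $N$ variables.

The last step is possible because the pairs give each variable mass $1/(2N)$, and the equations give it at most as much. There are at least $N/4$ equations. In case (ii), the equations violated by any assignment thus have total probability at least $\nu=\nu_0/(12C_0)$.

Let $T_e$ be the matrix whose rows are the basis vectors, divided by $|e|$ and padded with zeros to length $N$. Then

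$$T_eT_e^T=I/|e|,\qquad T_e^TT_e=\operatorname{diag}(1_e)/|e|,\qquad N\,\mathrm E[T_e^TT_e]=I.$$

For $k$ independent tests, define

$$T=T_{e_1}\otimes\dots\otimes T_{e_k},\qquad d=N^k.$$

The two matrix identities of the theorem hold. Also $\ell\le4^k$, $d\ge2^k$, and $\mathrm E\ell^{-1}\le(3/4)^k$. For fixed $k$, the construction takes polynomial time.

**Case (i).** Let $x$ be the tensor product of $k$ independent copies of $\bar x$, which is isotropic. Let $\mathcal G$ be the event that no $e_j$ is a violated equation. For any other test $e$, the restriction of $\bar x$ to $e$ is a basis vector up to sign. Hence $Tx$ is a signed coordinate vector on $\mathcal G$.

The matrix $D$ is the $k$-th tensor power of a diagonal matrix with entries $1-p_i$. Here $0\le p_i\le1/2$, because pairs are never violated. The average of the $p_i$ is the probability of drawing a violated equation, which is at most $\epsilon_0$. Since $\log(1-p)\ge-2p$ on $[0,\frac12]$, we obtain

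$$\log|D|\ge-2k\epsilon_0d.\tag{16}$$

**Case (ii).** Write $\langle\cdot\rangle$ for the average over all coordinates, and $\langle\cdot\rangle_e$ for the average over $e$. For $u\in\mathbb R^N$, define the defect

$$\mathrm{def}_e=\langle u^4\rangle_e-\|T_eu\|_4^4.$$

It is nonnegative, since $\|T_eu\|_4^4\le\|T_eu\|^4=\langle u^2\rangle_e^2$. For a pair $\{i,j\}$, it equals $\frac38(u_i^2-u_j^2)^2$. For an equation on variables $1,\dots,4$ with right-hand side $c$,

$$\|T_eu\|_4^4=\frac1{64}\Big(\sum_iu_i^4+6\sum_{i<j}u_i^2u_j^2+24\,c\,u_1u_2u_3u_4\Big).$$

If the signs of $u$ violate the equation, where zero counts as positive, the last term is at most zero. Using $2u_i^2u_j^2\le u_i^4+u_j^4$, we then get $\mathrm{def}_e\ge\frac38\langle u^4\rangle_e$.

Let $a=\langle u^2\rangle$ and $b=\langle(u^2-a)^2\rangle$, so that $\langle u^4\rangle=a^2+b$. The pairs contribute at least $\frac38b$ to $\mathrm E\,\mathrm{def}_e$. Since $u_i^4\ge a^2/2-(u_i^2-a)^2$, the violated equations contribute at least $\frac38(\nu a^2/2-b)$. Hence $\mathrm E\,\mathrm{def}_e$ is at least $\frac38b$, and also at least $\frac3{16}\nu a^2$. Together these give $\mathrm E\,\mathrm{def}_e\ge\frac\nu8\langle u^4\rangle$, that is,

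$$\mathrm E\|T_eu\|_4^4\le(1-\nu/8)\langle u^4\rangle\qquad\text{for all }u\in\mathbb R^N.$$

We amplify this gap by tensoring, as Bhaskara and Vijayaraghavan (2011) do for matrix $p$-norms. Applying the inequality to one tensor index at a time gives, for all $u\in\mathbb R^d$,

$$\mathrm E\|Tu\|_\infty^4\le \mathrm E\|Tu\|_4^4\le\vartheta\,\langle u^4\rangle,\qquad\vartheta=(1-\nu/8)^k.$$

Every entry of $Tu$ is a signed average over $e_1\times\dots\times e_k$, so we also have $\mathrm E\|Tu\|_\infty\le\langle|u|\rangle$.

We interpolate between these two bounds. For $t>0$, split $u$ into its entries of modulus above $\vartheta^{-1/3}t$ and the rest. Markov's inequality gives

$$\Pr(\|Tu\|_\infty>2t)\le t^{-1}\big\langle|u|\,1\{|u|>\vartheta^{-1/3}t\}\big\rangle+\vartheta t^{-4}\big\langle u^4\,1\{|u|\le\vartheta^{-1/3}t\}\big\rangle.$$

Multiplying by $8t$ and integrating over $t>0$ yields

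$$\mathrm E\|Tu\|_\infty^2\le12\,\vartheta^{1/3}\|u\|^2/d.\tag{17}$$

**Choice of parameters.** The constant $\nu$ does not depend on $\epsilon_0$. We can therefore first choose $k$ so that $12\vartheta^{1/3}\le\delta$ and $(3/4)^k\le\delta$, and then put $\epsilon_0=\delta/(2k)$. Now (16) gives the sparse case and (17) the flat case, which proves Theorem 3.
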